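# Fairness on Mini-Batches: Sharp Generalization Bounds for Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair neural classifiers are often trained by evaluating a fairness constraint on each mini-batch and averaging the results. For $B$ batches of size $S$, Padala and Gujar bound the generalization error of Demographic Parity, Equalized Odds and the Q-mean loss by a quantity that decays roughly as $B^{-1/2}$ and grows with $S$. They leave Disparate Impact without a bound.

We show that the error of the first three measures is governed by $m=BS\pi$, where $\pi$ is the probability of the smallest group or label class. For every class of classifiers, the error is at most a constant times the worst-case Rademacher complexity on $m$ samples, plus a confidence term of order $m^{-1/2}$. For stratified batches we prove a matching lower bound, again for every class and with no logarithmic loss. For ReLU networks with $D$ parameters and $R$ hidden layers, the rate is $\sqrt{RD\log D/m}$. We also bound Disparate Impact without assuming a minimum selection rate, and show that large batches do harm this measure when positive outcomes are rare.

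## 1 Introduction

Classifiers now inform decisions on credit, employment and bail, and they are expected to treat protected groups comparably. Three common requirements are *Demographic Parity* (DP) [Dwork et al., 2012], *Equalized Odds* (EO) [Hardt et al., 2016] and *Disparate Impact* (DI) [Feldman et al., 2015]. Each is a non-linear function of group averages, so none is a sum of losses on individual samples.

The FNNC framework of Padala and Gujar [2020] computes such measures on mini-batches and adds them to the loss through a Lagrange multiplier. Their main result (Theorems 2 and 3 of that paper) covers DP, EO and the Q-mean loss. It says that the expected batch value exceeds the training average by at most

$$
O\left(\sqrt{\frac{RD\log(WBSDL)}{B}}+\sqrt{\frac{\log(1/\delta)}{B}}\right), \tag{1}
$$

where $W$ bounds the $\ell_1$ norm of the weights and $L$ bounds the output. They conclude that smaller batches are better for generalization.

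Bound (1) counts a whole batch as one observation. A larger batch, however, fluctuates less, and we show that this compensates for having fewer batches. The difficulty for the upper bound is that each classifier meets the non-linearity at a different point. The difficulty for the lower bound is that an absolute value discards signs, so a constraint could be much simpler than the class behind it.

*Our Contribution:* i) We replace $B$ by $BS\pi$, for every class of classifiers and every Lipschitz semialgebraic measure (Theorem 2). ii) For stratified batches, we show that this is the exact worst-case order for DP, EO and Q-mean, for every class (Theorem 3). iii) We derive a tight bound for ReLU networks, and a bound that is independent of their width (Theorem 4). iv) We give a bound for DI, with a matching example (Theorem 5).

## 2 Related Work

Three lines of work bear on our question.

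i) The first compares a fairness measure on the full sample with its population value. Woodworth et al. [2017], Agarwal et al. [2018] and Donini et al. [2018] obtain bounds in terms of the group sizes. More recent analyses are information-theoretic [Laakom et al., 2025] or PAC-Bayesian [Bastian et al., 2026]. In these works the non-linearity is applied once, whereas FNNC applies it to every batch.

ii) The second concerns non-decomposable measures on mini-batches. Kar et al. [2014] analyze stochastic methods in which a batch approximates the full objective. Troxell et al. [2026] study when fairness within batches implies fairness in aggregate. The closest result to ours is (1), and we know of no later improvement of it.

iii) The third supplies tools for composite classes. These include contraction [Ledoux and Talagrand, 1991; Maurer, 2016] and bounds for weakly interacting statistics [Maurer and Pontil, 2019]. Chu and Raginsky [2023] use the theorem of Bednorz and Latała [2014] to extend the Gaussian chain rule of Maurer [2014] to Rademacher averages. The chaining step in our Lemma 1 is essentially their argument. We apply it to the translates of the batch measure, which removes the population rates from the bound. We then use the lemma in the reverse direction to obtain lower bounds.

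## 3 Preliminaries and Background

A sample $z=(x,a,y)\sim P$ consists of an input $x$, a protected attribute $a\in\{0,1\}$ and a label $y\in\{0,1\}$. A class $\mathcal H$ consists of functions $h$ with values in $[0,1]$. We assume the usual separability, so that suprema are measurable. The $\sigma_i$ are independent uniform signs, and $C$ is an absolute constant that may change from line to line.

**Definition 1 (Cells and batches).** Partition the values of $(a,y)$ into *cells*. Cell $c$ has probability $\pi_c$ and conditional law $P_c$. A *stratified* batch $z_S$ contains exactly $S\pi_c$ independent samples from each $P_c$. A *random* batch contains $S$ independent samples from $P$, conditioned on no cell being empty. Different batches are independent. We write

$$
\pi=\min_c\pi_c,\qquad s=S\pi,\qquad m=Bs,\qquad s_c=S\pi_c,\qquad m_c=\lceil Bs_c\rceil .
$$

The conditioning is needed because the constraints are undefined when a cell is empty.

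**Definition 2 (Batch measure).** A *rate* $\hat r_j(h,z_S)$ is the average of $\xi_j(h(x),y)$ over the samples of the batch that lie in a given cell. Here $\xi_j$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument. A *batch measure* has the form

$$const(h,z_S)=\Phi(\hat r_1,\dots,\hat r_J),$$

where every cell is used by some rate. It is *regular* if $\Phi:[0,1]^J\to\mathbb R$ is Lipschitz and semialgebraic. The latter means that its graph is a finite Boolean combination of polynomial inequalities.

Throughout we assume $s\ge\log(4J)$. For the measures of FNNC, $s\ge3$ suffices.

**Definition 3 (Complexities).** Let $\mathcal R_q(P)=\frac1q\mathbb E\sup_{h\in\mathcal H}\sum_{i\le q}\sigma_ih(x_i)$, with the $x_i$ drawn independently from $P$. Let $\overline{\mathcal R}_q$ be the supremum of the same expression over fixed inputs $x_1,\dots,x_q$. Let $\mathcal N_\infty(\mathcal H,\mu)$ be the covering number at radius $\mu$ in the supremum norm.

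For bounded $T\subset\mathbb R^q$, put $b(T)=\mathbb E\sup_{t\in T}|\langle\sigma,t\rangle|$ and

$$\gamma_2(T)=\inf\sup_{t\in T}\sum_{i\ge0}2^{i/2}\operatorname{dist}(t,A_i).$$

The distance is Euclidean, and the infimum is over sets with $A_0=\{0\}$ and $|A_i|\le2^{2^i}$.

**Theorem 1 ([Bednorz and Latała, 2014; Talagrand, 2014]).** *We have $b(T)\le C\gamma_2(T)$. Moreover, $T\subset T_1+T_2$ for some sets with $\sup_{t\in T_1}\|t\|_1+\gamma_2(T_2)\le Cb(T)$.*

This form follows by decomposing $T\cup\{0\}$, translating so that $0\in T_2$, and applying the majorizing measure theorem.

### Problem Framework

We seek the order of

$$
\boxed{\,G=\sup_{h\in\mathcal H}\left|\mathbb E[const(h,z_S)]-\frac1B\sum_{\ell=1}^B const(h,z_S^{(\ell)})\right|\,}
$$

We write $G^+$ for the same supremum without the absolute value. This is the quantity bounded in (1).

## 4 Batch Measures and Their Generalization

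### 4.1 Network Architecture

A network has $R\ge1$ hidden ReLU layers and a vector $w$ of $D\ge2$ parameters. It computes a logit $f\in\mathcal F$ and predicts $h=\phi\circ f$, where $\phi(t)=1/(1+e^{-t})$ is the two-class softmax. Theorems 2 and 3 hold for arbitrary classes and do not use this structure.

### 4.2 Loss Functions and Constraints

Let $\bar h_c$ be the batch average of $h$ in cell $c$. With the two groups as cells,

$$const^{DP}=|\bar h_0-\bar h_1|,\qquad const^{DI}=-\min\{\bar h_0/\bar h_1,\ \bar h_1/\bar h_0\}.$$

Let $u_a$ and $v_a$ be the averages of $h(x)(1-y)$ and $(1-h(x))y$ in group $a$. FNNC takes $const^{EO}$ to be either the sum or the maximum of $|u_0-u_1|$ and $|v_0-v_1|$, and our results cover both. With the two labels as cells, the Q-mean loss is

$$const^{Q}=\sqrt{\bar h_0^2+(1-\bar h_1)^2}.$$

DP, EO and Q-mean are regular. So are the H-mean loss and the usual version of EO, which has one cell for each pair $(a,y)$. DI is not regular. Cross-entropy is an average over $BS$ individual samples, so standard bounds already apply to it.

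### 4.3 Generalization Bounds

**Theorem 2.** *For every regular measure there is a constant $C_\Phi$, depending only on $\Phi$, such that the following holds for all $\mathcal H,P,B,S$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
G\le C_\Phi\left(\Omega+\sqrt{\frac{\log(2/\delta)}{BS\pi}}\right),
$$

*and $\mathbb EG\le C_\Phi(\Omega+m^{-1/2})$, where*

$$
\Omega=\begin{cases}\max_c\mathcal R_{m_c}(P_c)&\text{for stratified batches},\\[2pt] \max_c\max_{q\le m_c}\sqrt{q/m_c}\;\mathcal R_q(P_c)&\text{for random batches}.\end{cases}
$$

*In both cases $\Omega\le4\overline{\mathcal R}_{\lceil m\rceil}$, and*

$$
\Omega\le\inf_{\mu>0}\left\{\mu+\sqrt{\frac{2\log\mathcal N_\infty(\mathcal H,\mu)}{BS\pi}}\right\}. \tag{2}
$$

*The bounds also hold when the training average runs over several epochs, with any dependence between epochs, provided each epoch has the law in Definition 1.*

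The last statement covers stratified data that are reshuffled within cells. The next theorem shows that no class of classifiers admits a better distribution-free bound on $G$.

**Theorem 3.** *Let $\mathcal H$ be any class and $k\in\{DP,EO,Q\}$. Use stratified batches, with $\pi\le1/2$ and $S\pi$ an integer. Let $G_k^*$ be the supremum of $\mathbb EG$ over distributions whose smallest cell has probability $\pi$. Then*

$$
\frac1C\,\overline{\mathcal R}_m-\frac C{\sqrt m}\ \le\ G_k^*\ \le\ C\,\overline{\mathcal R}_m+\frac C{\sqrt m}.
$$

Both additive terms are needed. The class of constant classifiers has no DP error but has complexity of order $m^{-1/2}$. A single classifier has zero complexity but can have error of that order.

**Theorem 4.** *The following hold for both kinds of batches.*

*(a) For ReLU networks with unrestricted weights,*

$$\Omega\le C\sqrt{\frac{RD\log D}{BS\pi}}.$$

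*(b) Suppose $R\ge C$ and $D\ge R^2$. Some architecture with at most $R$ hidden layers and $D$ parameters has the following property. For each of DP, EO and Q-mean and all admissible $B,S,\pi$, there is a distribution with*

$$\mathbb EG^+\ge\frac1C\min\left\{1,\sqrt{\frac{RD\log D}{BS\pi}}\right\}.$$

*(c) For layered networks without biases, with inputs in $[-1,1]^d$ and $\|w\|_1\le W$,*

$$\Omega\le C\left(\frac W{R+1}\right)^{R+1}\sqrt{\frac{R+\log d}{BS\pi}}.$$

Padala and Gujar give no bound for DI because classifiers with nearby outputs can have very different ratios. Classifiers with nearby *logits* cannot. Let $\rho_h=\max_{a'}\mathbb E[h(x)\mid a=a']$ be the larger of the two selection rates.

**Theorem 5.** *(a) Fix $\mu\in(0,1]$. For both kinds of batches, with probability at least $1-\delta$, every $h\in\phi\circ\mathcal F$ satisfies*

$$
\left|\mathbb E[const^{DI}(h,z_S)]-\frac1B\sum_\ell const^{DI}(h,z_S^{(\ell)})\right|
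\le4\mu+C\sqrt{\frac{\log(2\mathcal N_\infty(\mathcal F,\mu)/\delta)}{B\max\{1,S\pi\rho_h\}}}.
$$

*(b) Use stratified batches with any admissible $B,S,\pi$. For every integer $v\ge1$ and every $\rho\in[0,1)$, there are a distribution and a class of $2^v$ logits, all with $\rho_h\ge\rho$, for which DI has*

$$\mathbb EG^+\ge\frac1C\min\left\{1,\sqrt{\frac v{B\max\{1,S\pi\rho\}}}\right\}.$$

The covering number in (a) is the one that Padala and Gujar already bound for cross-entropy. Under their assumptions, DI therefore generalizes at least at the rate (1). The proofs are in Appendices C to F.

## 5 Comparative Results

We compare Theorem 2 with what earlier results give for the same quantity, ignoring constants.

- **Padala and Gujar [2020].** Their covering bound has $B$ where (2) has $BS\pi$, and it uses a finer cover. Both the complexity term and the confidence term improve by a factor $\sqrt{S\pi}$. Theorem 4(a) also needs no bound on the weights or the outputs.
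- **Full-sample bounds.** For convex $\Phi$, these combine with Jensen's inequality to give $\mathbb EG^+\lesssim\Omega+s^{-1/2}$. The second term does not vanish as more batches arrive.
- **Contraction.** Applied to the batches, it gives $\mathbb EG\lesssim\Omega+B^{-1/2}$. When $B=s=\sqrt m$, this bound and the previous one both leave a term $m^{-1/4}$, where Theorem 2 has $m^{-1/2}$.
- **Maurer and Pontil [2019].** Their bound needs a second-order interaction seminorm of order $1/(BS)$. For DP with balanced batches, the kink of the absolute value makes it of order one.
- **Covering.** A bound of the form (2) can also be obtained by a sub-Gaussian union bound. That route requires a finite supremum-norm cover, which networks with unrestricted weights generally lack.

## 6 Discussion and Conclusion

For a fixed amount of data, the batch size does not change the worst-case order of the generalization error of DP, EO or Q-mean. It can be chosen according to the bias of the batch estimate and the cost of training. These measures are convex in the rates. Hence a model whose training average is at most $\epsilon$ has population value $\Phi(\mathbb E\hat r)\le\epsilon+G$.

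DI behaves differently. For fixed data and selection rate $\rho$, its worst-case error grows like $\sqrt S$ until $S$ reaches $1/(\pi\rho)$ or the error reaches constant order.

We have not computed numerical constants, and we make no claim about the convergence of training. Theorems 3 and 5(b) are proved for stratified batches only.

# Appendices

## A Multi-attribute Case

With several attributes or more than two groups, take their intersections as the cells and use stratified batches. The rate of any union of cells is then a fixed convex combination of cell rates. Sums and maxima of the resulting DP or EO terms are regular. The proof of Theorem 2 does not use that $a$ is binary, so it applies unchanged.

## B Note on Lipschitz Measures

The constant in Theorem 2 cannot depend only on $J$ and the Lipschitz constant of $\Phi$, even for $J=3$.

Divide $[0,1]^3$ into $q^3$ equal cubes, and let $b_i$ be the distance to the complement of cube $i$. For $\eta\in\{\pm1\}^{q^3}$, put $f_\eta=\sum_i\eta_ib_i$ and choose distinct points $r_\eta\in[1/4,3/4]^3$. Use three stratified cells of size $s$. An input from cell $j$ is $(\sigma,j)$, with $\sigma$ a uniform sign, and $h_\eta(\sigma,j)=r_{\eta,j}+\sigma/4$. Then $\Omega\le m^{-1/2}$. Define

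$$\Phi(u)=\frac1{4\sqrt s}\sum_\eta f_\eta\big(4\sqrt s\,(u-r_\eta)\big).$$

For large $s$ the summands have disjoint supports, so $\Phi$ is 1-Lipschitz.

Apply $\Phi$ to the three cell averages. As $s\to\infty$, the bounded vector $(4\sqrt s\,const(h_\eta,z_S))_\eta$ converges in law to $(f_\eta(Z))_\eta$, where $Z\sim N(0,I_3)$. Letting first $B\to\infty$ and then $s\to\infty$, the central limit theorem gives

$$\lim\sqrt m\;\mathbb EG\ \ge\ \frac1C\sum_i\sqrt{\operatorname{Var}b_i(Z)}\ \ge\ \frac1C\,q^3q^{-5/2}.$$

This is unbounded in $q$.

## C Proof for Theorem 2

For a bounded statistic $U(h,z_S)$, write

$$\operatorname{dev}(U)=\mathbb E\sup_h\Big|\frac1B\sum_\ell U(h,z_S^{(\ell)})-\mathbb EU(h,z_S)\Big|.$$

Adding to $U$ a quantity that depends only on $h$ does not change $\operatorname{dev}(U)$.

**Lemma 1.** *Let $\Phi:\mathbb R^J\to\mathbb R$ be Lipschitz and semialgebraic. For all bounded statistics $U_1,\dots,U_J$,*

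$$\operatorname{dev}(\Phi(U_1,\dots,U_J))\le C_\Phi\sum_j\operatorname{dev}(U_j).$$

The lemma applies to functions on $[0,1]^J$ after extending them by clipping each coordinate.

*Proof.* Let $\Lambda$ be the Euclidean Lipschitz constant of $\Phi$, and put $\psi_r(u)=\Phi(r+u)-\Phi(r)$ for $r\in\mathbb R^J$. The subgraphs of the $\psi_r$ form a semialgebraic family. They therefore have VC dimension at most some finite $V\ge1$ that depends only on $\Phi$ [van den Dries, 1998, Chapter 5].

For $t=(t_1,\dots,t_B)\in(\mathbb R^J)^B$, write $\psi_r(t)=(\psi_r(t_\ell))_\ell$. For a bounded set $T$ of such vectors, let $\Psi(T)=\{\psi_r(t):r\in\mathbb R^J,\ t\in T\}$. We claim that

$$b(\Psi(T))\le C\Lambda\sqrt V\,b(T).\tag{3}$$

Take $T_1,T_2$ from Theorem 1. The Lipschitz property gives

$$b(\Psi(T))\le\Lambda\sup_{t\in T_1}\|t\|_1+b(\Psi(T_2)).$$

Let $(A_i)$ be any sequence allowed in the definition of $\gamma_2(T_2)$. The functions $\psi_r$ have envelope $\Lambda\|u\|_2$. By the entropy bound for VC-subgraph classes [van der Vaart and Wellner, 1996, Theorem 2.6.7], each set $\Psi(\{t'\})$ has a net of radius $2^{-i-1}\Lambda\|t'\|_2$ and size at most $e^{CV(i+1)}$.

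Let $M_i$ be the union of these nets over $t'\in A_i$. Then $|M_i|\le2^{2^{i+i_0}}$ for some $i_0\ge1$ with $2^{i_0}\le CV$. For $t\in T_2$, using the point of $A_i$ nearest to $t$,

$$\operatorname{dist}(\psi_r(t),M_i)\le2\Lambda\operatorname{dist}(t,A_i)+2^{-i}\Lambda\|t\|_2 .$$

Also $\|\psi_r(t)\|_2\le\Lambda\|t\|_2=\Lambda\operatorname{dist}(t,A_0)$. Use $\{0\}$ at the levels below $i_0$ and $M_i$ at level $i+i_0$. This gives $\gamma_2(\Psi(T_2))\le C\Lambda\sqrt V\gamma_2(T_2)$, and (3) follows from Theorem 1.

Now let $U=(U_1,\dots,U_J)$, $r(h)=\mathbb EU(h,z_S)$ and $u_\ell(h)=U(h,z_S^{(\ell)})-r(h)$. Subtract $\Phi(r(h))$, symmetrize, and apply (3) conditionally on the data:

$$
B\operatorname{dev}(\Phi(U))\le2\,\mathbb E\sup_h\Big|\sum_\ell\sigma_\ell\psi_{r(h)}(u_\ell(h))\Big|
\le C\Lambda\sqrt V\sum_j\mathbb E\sup_h\Big|\sum_\ell\sigma_\ell u_{\ell j}(h)\Big|.
$$

The $u_{\ell j}$ are centered. By desymmetrization, the $j$-th expectation is at most $2B\operatorname{dev}(U_j)$. ∎

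The following facts are standard.

**Lemma 2.** *If $q\le q'$, then $\sqrt q\,\overline{\mathcal R}_q\le2\sqrt{q'}\,\overline{\mathcal R}_{q'}$ and $\overline{\mathcal R}_{q'}\le2\overline{\mathcal R}_q$. Also, the uniform law $P_*$ on some list of $q$ inputs satisfies $\mathcal R_q(P_*)\ge\overline{\mathcal R}_q/3$.*

*Proof.* The sequence $q\overline{\mathcal R}_q$ is nondecreasing and subadditive, which gives the second inequality.

Take nearly extremal inputs $x_1,\dots,x_q$. In a sample made of copies of them, let $t_i$ be the sum of the signs attached to index $i$. The vector $(t_i)$ has the law of $(\sigma_i|t_i|)$ with fresh signs. By Jensen's inequality,

$$\mathbb E\sup_h\sum_it_ih(x_i)\ge\mathbb E|t_1|\cdot\mathbb E\sup_h\sum_i\sigma_ih(x_i).$$

With $\lfloor q'/q\rfloor$ copies of each input, Khintchine's inequality gives $\mathbb E|t_1|\ge\frac12\sqrt{q'/q}$. With $q$ uniform draws, $\mathbb E|t_1|\ge(1-1/q)^{q-1}\ge1/e>1/3$. ∎

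### Bounds for the rates

Fix a rate $\hat r_j$ with cell $c$. Let $\Delta(q)$ be the expected supremum over $h$ of the absolute centered sum of $\xi_j(h(x),y)$ over $q$ independent samples from $P_c$. Subtracting one fixed classifier, and applying symmetrization and contraction to each sign, gives

$$\Delta(q)\le4q\,\mathcal R_q(P_c)+\sqrt q .$$

For stratified batches, $\operatorname{dev}(\hat r_j)=\Delta(m_c)/m_c\le4\Omega+m^{-1/2}$.

For random batches, let $N_c\ge1$ be the number of samples in cell $c$. The conditioning event has probability at least $1-Je^{-s}\ge3/4$. Chernoff's bound therefore gives

$$\mathbb P(|N_c-s_c|\ge ts_c)\le3e^{-s_ct^2/3},\qquad0\le t\le1.\tag{4}$$

This holds trivially for stratified batches too.

Put $\kappa=4\sqrt{m_c}\,\Omega+1$. Then $\Delta(q)\le\kappa\sqrt q$ for $q\le m_c$. By subadditivity, $\Delta(q)\le\kappa(\sqrt q+q/\sqrt{m_c})$ for every $q$.

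A sample of cell $c$ in batch $\ell$ has weight $1/N_c^{(\ell)}$. As in the usual multiplier inequality, we integrate over the level sets of the weights. Let $M(t)$ be the number of weights above $t$, so that $\int_0^1M(t)\,dt=B$. Conditioning on the counts gives

$$
B\operatorname{dev}(\hat r_j)\le\mathbb E\int_0^1\Delta(M(t))\,dt\le\kappa\int_0^1\sqrt{\mathbb EM(t)}\,dt+\frac{\kappa B}{\sqrt{m_c}} .
$$

We have $\mathbb EM(t)\le(B/t)\,\mathbb P(N_c<1/t)$. For $t>2/s_c$, this probability is at most $3e^{-s_c/12}$ by (4). The integral is thus at most

$$2\sqrt{2B/s_c}+2\sqrt{3B}\,e^{-s_c/24}\le C\sqrt{B/s_c}.$$

Hence $\operatorname{dev}(\hat r_j)\le C(\Omega+m^{-1/2})$ in both cases. Lemma 1 now gives the bound on $\mathbb EG$.

### Concentration

A batch enters $G$ only through its empirical measures $\nu=(\nu_c)_c$ in the cells. Replacing $\nu$ by $\nu'$ changes $G$ by at most $(\Lambda\sqrt J/B)\sum_c\mathrm{TV}(\nu_c,\nu_c')$. Reveal the batches one at a time. Given the past, each martingale difference of $G$ equals $\Lambda\sqrt J/B$ times $F(\nu)-\mathbb EF(\nu)$, where $F$ is 1-Lipschitz for $\sum_c\mathrm{TV}$.

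Realize $\nu_c$ from the first $N_c$ terms of an i.i.d. sequence with law $P_c$, independent of the counts. Let $\bar\nu_c$ use the first $\lceil s_c\rceil$ terms. Then

$$\mathrm{TV}(\nu_c,\bar\nu_c)\le\min\{1,|N_c-s_c|/s_c\}+1/s_c .$$

By (4), $F(\nu)-F(\bar\nu)$ has sub-Gaussian norm at most $CJ/\sqrt s$. By McDiarmid's inequality, so does $F(\bar\nu)-\mathbb EF(\bar\nu)$. Multiplying the conditional moment generating functions gives

$$\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{C_\Phi\lambda^2/(Bs)}\qquad(\lambda\in\mathbb R).$$

This proves the tail bound. The error of an average over epochs is at most the average of their errors, and the last display passes to that average by convexity.

Finally, Lemma 2 gives $\Omega\le4\overline{\mathcal R}_{\lceil m\rceil}$. Massart's lemma gives $\mathcal R_q\le\mu+\sqrt{2\log\mathcal N_\infty(\mathcal H,\mu)/q}$, which implies (2). ∎

## D Proof for Theorem 3

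The upper bound is part of Theorem 2. For the lower bound, put $K=\sqrt m\,\overline{\mathcal R}_m$. We may assume that $K$ exceeds a large absolute constant.

Give the inputs of the smallest cell the law $P_*$ of Lemma 2, with $q=m$. For a class $\mathcal U$ of functions with values in $[-1,1]$, define

$$\beta(\mathcal U)=\frac1{\sqrt m}\,\mathbb E\sup_{u\in\mathcal U}\Big|\sum_{j\le m}\sigma_ju(X_j)\Big|,\qquad X_j\sim P_*\text{ independent}.$$

Thus $\beta(\mathcal H)\ge K/3$. If $\bar u$ is the batch average of $u$ in the smallest cell, symmetrization and desymmetrization give

$$\tfrac12\sqrt m\operatorname{dev}(\bar u)\le\beta(\mathcal U)\le2\sqrt m\operatorname{dev}(\bar u)+1.\tag{5}$$

### Bounds for Q-mean loss

Let $Q$ be the loss, and let $Q'$ be the loss on the same inputs with all labels reversed. Then

$$(Q^2-Q'^2)/2=\bar h_0-\bar h_1 .$$

Apply Lemma 1 to $\Phi(u)=u_1^2-u_2^2$ on $[0,1]^2$ and the statistics $Q/\sqrt2$ and $Q'/\sqrt2$. It gives $\operatorname{dev}(\bar h_0-\bar h_1)\le CG_Q^*$. Averaging out the samples of the other cell can only decrease the left side. So (5) yields $K/3\le C\sqrt m\,G_Q^*+1$, as required.

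### Bounds for DP

If the other group is concentrated at an input $x$, the constraint equals $|\bar h-h(x)|$. We use two such inputs to recover the bulk of $\bar h$, and show that the rest is negligible.

**Lemma 3.** *There is a Lipschitz semialgebraic $\Phi_0:\mathbb R^4\to\mathbb R$ such that*

$$\Phi_0(|u+\alpha|,|u+\alpha'|,\alpha,\alpha')=u\qquad\text{whenever }|u|\le4|\alpha-\alpha'|.$$

*Proof.* Let $\iota(u,\alpha,\alpha')$ be the vector of the four arguments. Take two admissible triples, ordered so that $|\alpha-\alpha'|\ge|\tilde\alpha-\tilde\alpha'|$. Then $|u-\tilde u|\le8|\alpha-\alpha'|$.

One of $|u+\tilde u+2\alpha|$ and $|u+\tilde u+2\alpha'|$ is at least $|\alpha-\alpha'|$, say the first. Hence

$$\big||u+\alpha|-|\tilde u+\alpha|\big|=\min\{|u-\tilde u|,|u+\tilde u+2\alpha|\}\ge|u-\tilde u|/8 .$$

It follows that $|u-\tilde u|\le8\|\iota-\tilde\iota\|_1$. Take the McShane extension $\Phi_0(t)=\inf\{u+8\|t-\iota(u,\alpha,\alpha')\|_1\}$, with the infimum over admissible triples. It is semialgebraic by the Tarski–Seidenberg theorem. ∎

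On the support of $P_*$, put $g=h-\operatorname{med}(h)$, where $\operatorname{med}(h)$ is a $P_*$-median. Let $\mathcal G$ be the class of nonzero such $g$. Then $\beta(\mathcal G)\ge K/3-1$. By Lemma 2, any $q\le m$ points of the support, with repetitions allowed, satisfy

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{j\le q}\sigma_jg(x_j)\Big|\le2q\overline{\mathcal R}_q+2\sqrt q\le6K\sqrt q.\tag{6}$$

The *scale* of $g$ is the smallest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that

$$P_*(|g|>\lambda)\le(\lambda/K)^8 .$$

It exists because the condition holds at $\lambda=1$ and fails for all small $\lambda$. Let $\mathcal G_\lambda$ be the functions of scale $\lambda$. For such a function, let $g^\flat$ be $g$ clipped to $[-2\lambda,2\lambda]$, and let $g^\sharp=g-g^\flat$.

**Lemma 4.** $\beta(\{g^\sharp:g\in\mathcal G_\lambda\})\le C\lambda/K$.

*Proof.* Put $\tau_i=2^iK/\lambda$ and $\eta_i=2^{-i-2}\lambda$. Let $i_*$ be the first $i\ge0$ with $\tau_i^8>m$. Every nonempty subset of the support has mass at least $1/m$. So if $i_*=0$, every $g^\sharp$ vanishes. Otherwise $\tau_i^8\le2^8m$ for all $i\le i_*$.

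*Nets.* We use the following consequence of Alon et al. [1997, Lemma 3.5]. Suppose a $[-1,1]$-valued class has fat-shattering dimension $v$ at scale $\eta/16$, where $0<\eta\le1$. If $M$ of its members are pairwise more than $\eta$ apart in the supremum norm on $q$ points, then

$$\log M\le C(v+1)\log^2(2q/\eta).$$

By (6), the class $\mathcal G$ has $v\le CK^2/\eta^2$.

Take a maximal family in $\mathcal G_\lambda$ whose members pairwise satisfy $P_*(|g-g'|>\eta_i)>\tau_i^{-8}$, and let $M$ be its size. Suppose $M\ge3$. As in Dudley [1978], a union bound shows that $\lceil2\tau_i^8\log M\rceil$ random points separate all pairs with positive probability. Therefore

$$\log M\le C\tau_i^2\log^2(2\tau_i\log M)\le C\tau_i^{9/4}(\log M)^{1/4}.$$

So $\log M\le C\tau_i^3$, which also holds if $M<3$. By maximality, every $g\in\mathcal G_\lambda$ has a representative $g_i$ in the family with $|g-g_i|\le\eta_i$ outside a set $E_i$ of mass at most $\tau_i^{-8}$. In particular, $E_{i_*}$ is empty.

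*Covering the support of $g^\sharp$.* Put

$$F_i=\{|g_i|>2\lambda-3\eta_i\},\qquad I_i=F_i\setminus\bigcup_{j<i}F_j .$$

The disjoint sets $I_0,\dots,I_{i_*}$ cover $\{|g|>2\lambda\}$, because $F_{i_*}$ contains it. Since $2\lambda-3\eta_0>\lambda$ and $g_0\in\mathcal G_\lambda$, we have $P_*(I_0)\le\tau_0^{-8}$.

For $i\ge1$, a point of $F_i$ outside $E_i\cup E_{i-1}$ satisfies $|g_{i-1}|>2\lambda-6\eta_i$, so it lies in $F_{i-1}$. Thus $I_i\subset E_i\cup E_{i-1}$, and $P_*(I_i)\le C\tau_i^{-8}$. The set $I_i$ is determined by $g_0,\dots,g_i$. As $g$ varies, it ranges over a family $\mathcal I_i$ with $\log|\mathcal I_i|\le C\tau_i^3$.

*Summing the levels.* For $I\in\mathcal I_i$, let $N_I$ count the indices $j$ with $X_j\in I$, and put

$$Z_I=\sup_{g\in\mathcal G_\lambda}\Big|\sum_{j:X_j\in I}\sigma_jg^\sharp(X_j)\Big|.$$

Condition on the $X_j$. Contraction and (6) give $\mathbb E_\sigma Z_I\le12K\sqrt{N_I}$. Since $K\le\tau_i$, McDiarmid's inequality and a union bound give

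$$\mathbb E_\sigma\max_{I\in\mathcal I_i}Z_I\le C\tau_i^{3/2}\max_{I\in\mathcal I_i}\sqrt{N_I}.$$

Each $N_I$ is binomial, so

$$\mathbb E\max_IN_I\le\log\sum_I\mathbb Ee^{N_I}\le C\tau_i^3+Cm\tau_i^{-8}\le Cm\tau_i^{-5}.$$

Level $i$ therefore contributes at most $C/\tau_i$ to $\beta$. Summing over $i\le i_*$ proves the lemma. ∎

Summing Lemma 4 over the scales gives

$$\beta(\{g^\sharp:g\in\mathcal G\})\le C.\tag{7}$$

*Choosing the inputs.* If $g\in\mathcal G_\lambda$, minimality of the scale gives $P_*(|g|>\lambda/2)>(\lambda/2K)^8$. Zero is a median of $g$. So independent $x,x'\sim P_*$ satisfy

$$|g(x)-g(x')|>\lambda/2\tag{8}$$

with probability at least $\frac12(\lambda/2K)^8$.

For each $\lambda$, draw $n_\lambda=\lceil2(2K/\lambda)^8\rceil$ independent pairs. Let $\mathcal G_{\lambda,i}$ be the set of $g\in\mathcal G_\lambda$ for which the $i$-th pair satisfies (8). Each $g\in\mathcal G$ lies in the union of these sets with probability at least $1/2$. By Jensen's inequality, we can fix the pairs so that

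$$\beta\Big(\bigcup_{\lambda,i}\mathcal G_{\lambda,i}\Big)\ge\frac12\Big(\frac K3-1\Big).\tag{9}$$

*One subclass.* Fix $\mathcal G_{\lambda,i}$ and its pair $x,x'$. In each batch put

$$u=\overline{g^\flat},\qquad\alpha=\overline{g^\sharp}-g(x),\qquad\alpha'=\overline{g^\sharp}-g(x').$$

By (8), $|u|\le2\lambda\le4|\alpha-\alpha'|$. The statistic $|u+\alpha|=|\bar h-h(x)|$ is a DP constraint, so its deviation is at most $G^*_{DP}$. The same holds for $|u+\alpha'|$. By (5) and (7), $\operatorname{dev}(\alpha)=\operatorname{dev}(\alpha')\le C/\sqrt m$. Lemmas 1 and 3, followed by (5), give

$$\beta(\{g^\flat:g\in\mathcal G_{\lambda,i}\})\le C\sqrt m\,G_{DP}^*+C.\tag{10}$$

*All subclasses.* The normalized supremum whose mean appears in (10) changes by at most $4\lambda/\sqrt m$ when one pair $(\sigma_j,X_j)$ changes. By McDiarmid's inequality, taking the supremum over all $(\lambda,i)$ adds at most

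$$C\sum_\lambda\lambda\sqrt{\log(2n_\lambda)}\le C\sqrt{\log K}$$

to the right side of (10). Together with (7) and (9), this gives

$$K\le C\sqrt m\,G_{DP}^*+C\sqrt{\log K}.$$

Since $K$ is large, $G_{DP}^*\ge K/(C\sqrt m)=\overline{\mathcal R}_m/C$.

### Bounds for EO

When all labels are zero, both forms of $const^{EO}$ equal $const^{DP}$. Hence $G^*_{EO}\ge G^*_{DP}$. ∎

## E Proof for Theorem 4

We use Assouad's method [Tsybakov, 2009, Chapter 2]. Fix $v\ge1$ and $\zeta\in(0,1]$, and put $t=\frac14\min\{1,\sqrt{v/(m\zeta)}\}$.

For $\omega\in\{\pm1\}^v$, let the smallest cell give mass $\frac\zeta{2v}(1\pm t\omega_i)$ to inputs $x_i^\pm$, $i\le v$, and mass $1-\zeta$ to an input $x_*$. The other cell is concentrated at an input $x_0$.

For $\eta\in\{\pm1\}^v$, let $h_\eta$ equal $1$ at each $x_i^{\eta_i}$, and $0$ at each $x_i^{-\eta_i}$ and at $x_*$. All the $h_\eta$ take a common value at $x_0$. The mean of $h_\eta$ in the smallest cell is

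$$p_\eta=\frac\zeta2\Big(1+\frac{t\langle\omega,\eta\rangle}v\Big).$$

**Lemma 5.** *Suppose $\mathbb E[const(h_\eta,z_S)]=F(p_\eta)$, where $F$ is monotone and $|F'|\ge\theta$ on $[0,\zeta]$. Then, for some $\omega$, the class $\{h_\eta\}$ has*

$$\mathbb EG^+\ge\frac{\theta\zeta}{16}\min\Big\{1,\sqrt{\frac v{m\zeta}}\Big\}.$$

*Proof.* Let $\hat\eta$ minimize the training average. The population minimizer $\eta^*$ is $\omega$ if $F$ decreases and $-\omega$ if it increases. The training average at $\eta^*$ is unbiased, so

$$\mathbb EG^+\ge\mathbb EF(p_{\hat\eta})-F(p_{\eta^*})\ge\frac{\theta\zeta t}v\,\mathbb E\#\{i:\hat\eta_i\ne\eta_i^*\}.$$

Flipping one coordinate of $\omega$ gives a $\chi^2$ divergence of $4\zeta t^2/(v(1-t^2))$ per sample of the smallest cell. The expected number of such samples is at most $4m/3$, and the law of the counts does not depend on $\omega$. The Kullback–Leibler divergence between the two laws of the data is therefore at most $8m\zeta t^2/v\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $\omega$, each coordinate of $\hat\eta$ is then wrong with probability at least $1/4$. ∎

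*Part (a).* These networks have pseudo-dimension at most $CRD\log D$ [Bartlett et al., 2019], and composing with the increasing function $\phi$ preserves it. The entropy integral gives $\mathcal R_q\le C\sqrt{RD\log D/q}$ for all $q$.

*Part (b).* Bartlett et al. [2019] show that, for $D>CR>C^2$, some ReLU architecture with at most $R$ layers and $D$ parameters has VC dimension at least $RD\log(D/R)/C$. Since $D\ge R^2$, it shatters $2v+1$ inputs with $v\ge RD\log D/C$.

Shift the output bias slightly and scale the last layer. This makes every $\{0,1\}$ labeling of these inputs a limit of members of $\mathcal H$. Adding such limits does not change $G^+$, because $\Phi$ is continuous.

Take $\zeta=1$, so that $x_*$ is not needed. For DP and EO, set $h_\eta(x_0)=0$ and make all labels zero. For Q-mean, give the smallest cell the label zero and set $h_\eta(x_0)=1$. In each case $F(p)=p$, and Lemma 5 applies with $\theta=1$.

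*Part (c).* ReLU is positively homogeneous. By the AM–GM inequality, we can rescale the $R+1$ layers, without changing $f$, so that each has entrywise $\ell_1$ norm at most $W/(R+1)$. Golowich et al. [2018, Theorem 2] show that if the rows of layer $j$ have $\ell_1$ norm at most $W_j$, then the Rademacher complexity on $q$ inputs from $[-1,1]^d$ is at most

$$2\Big(\prod_jW_j\Big)\sqrt{\frac{R+2+\log d}q}.$$

Contraction through $\phi$ completes the proof. ∎

## F Proof for Theorem 5

Write $\varphi(u)=\min(u_0,u_1)/\max(u_0,u_1)$, so that $const^{DI}=-\varphi(\bar h_0,\bar h_1)$.

*Part (a).* Fix $h$, and let $r$ be its vector of population rates. For positive $u$,

$$\varphi(u)-\varphi(r)=\frac{\min u-\min r}{\rho_h}+\varphi(u)\,\frac{\rho_h-\max u}{\rho_h}.$$

Hence $|\varphi(u)-\varphi(r)|\le2\|u-r\|_\infty/\rho_h$.

The variance of $h$ in either group is at most $\rho_h$. By (4), both group counts are at least $s/2$, except with probability $6e^{-s/12}$. Bernstein's inequality, applied conditionally on the counts, gives

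$$\mathbb P\big(|\varphi(\bar h_0,\bar h_1)-\varphi(r)|\ge t\big)\le10\,e^{-s\rho_ht^2/C},\qquad0\le t\le1 .$$

The difference never exceeds one. So the centered constraint has sub-Gaussian norm at most $C/\sqrt{\max\{1,s\rho_h\}}$. Average over the batches and take a union bound. This proves the claim, without the term $4\mu$, for all centers of a $\mu$-cover of $\mathcal F$.

Now let $\|f-f'\|_\infty\le\mu$, with corresponding classifiers $h$ and $h'$. Since $\log\phi$ is 1-Lipschitz, $e^{-\mu}\le h/h'\le e^\mu$. The same inequalities hold for ratios of group averages, so $\rho_{h'}\ge\rho_h/e$. As $\varphi(u)=\exp(-|\log u_0-\log u_1|)$, the two constraints differ by at most $2\mu$ on every batch. This extends the bound from the centers to all of $\mathcal F$.

*Part (b).* Put $\rho'=\max\{\rho,1/s\}<1$. Use the construction of Appendix E with $h_\eta(x_0)=\rho'$ and $\zeta=\rho'/8$. Every $h_\eta$ then has $\rho_{h_\eta}\ge\rho$.

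Let $\varphi_0(u)=\varphi(u,\rho')$. This function is $1/\rho'$-Lipschitz and has slope $1/\rho'$ on $[0,\rho']$. We have $F(p)=-\mathbb E\varphi_0(\mathrm{Bin}(s,p)/s)$. With $X\sim\mathrm{Bin}(s-1,p)$,

$$
-F'(p)=s\,\mathbb E\Big[\varphi_0\Big(\frac{X+1}s\Big)-\varphi_0\Big(\frac Xs\Big)\Big]\ge\frac{1-2\,\mathbb P(X\ge\lfloor s\rho'\rfloor)}{\rho'} .
$$

Since $s\rho'\ge1$, Markov's inequality bounds the probability by $2p/\rho'\le1/4$ for $p\le\zeta$. Lemma 5 therefore applies with $\theta=1/(2\rho')$. Here $\theta\zeta=1/16$ and $m\rho'=B\max\{1,s\rho\}$, which gives the stated bound.

Finally, replace the values $0$ and $1$ of the $h_\eta$ by $\epsilon$ and $1-\epsilon$, so that all logits are finite. This changes $G^+$ by at most $2\epsilon/\rho'$. Taking $\epsilon$ small enough preserves half of the lower bound. ∎
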